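# The exchange rate between data and Gibbs samples in modal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low temperature $\omega$, the Gibbs measure $g_\omega\propto\exp(p/\omega)$ encodes the global modes of a density $p$. We determine how well $N$ observations from an unknown $s$-Hölder density in dimension $d$ can be converted into $m$ independent draws from $g_\omega$. Put $n=N\omega^{2+d/s}$. The minimax error for estimating $g_\omega$ is of order $n^{-s/(2s+d)}$, but drawing from it is polynomially more accurate. For $\omega\le1/\log N$, the minimax total variation error is of order $\sqrt m\,\{n\log(m_c/m)\}^{-s/d}$ below a critical number of draws $m_c=N\omega^{2+d/\min(s,2)}$. Above it, the error jumps to $\sqrt m\,(n/m)^{-s/d}$. For smooth densities with nondegenerate modes, we locate the transition exactly: each observation is worth $\omega^2/(\|p\|_\infty\|g_\omega\|_\infty)$ Gibbs draws. As an application, the data can be turned into a nearly exact sample from a Gaussian mixture centred at the true global modes, at the optimal precision for mode estimation.

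## 1 Introduction

A sample from a density $p$ has few points near the modes of $p$. A sample from
$$g_\omega(x)=\frac{\exp(p(x)/\omega)}{\int\exp(p(y)/\omega)\,dy}$$
has almost all its points near the global modes when $\omega$ is small (Hwang, 1980). Le Minh, Arbel, Forbes and Nguyen (2026) built their mode estimator GERVE on the idea that $g_\omega$ can be reached from the observations, with no density estimate in between. Their guarantees cover $\omega\to0$ with $p$ known, and $N\to\infty$ with $\omega$ fixed. Two basic questions remain. How much of $g_\omega$ do the data contain when both limits are taken together? Can anything be gained over estimating $p$ and exponentiating?

Related work falls into three families. The first assumes that the potential or a density ratio can be evaluated. There, sampling can be more accurate than approximation or partition function estimation (Holzmüller and Bach, 2025; Block and Shetty, 2026).

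The second consists of Bernoulli factories, which turn coins of unknown bias into other coins (Keane and O'Brien, 1994; Nacu and Peres, 2005). The closest results to ours produce one draw from a discrete law: a softmax of finitely many unknown means (Dughmi et al., 2017), or an integer power of an unknown distribution (arXiv:2612.47133). For a density, no coin with bias $p(x)$ is available.

The third compares statistical experiments (Le Cam, 1986). It includes the asymptotic equivalence of density estimation and white noise (Nussbaum, 1996), and sample amplification (Axelrod et al., 2024), where the input and output laws are the same.

We apply the criterion of the third family to the Gibbs problem. It gives a strong guarantee: once the output is close in total variation to an independent Gibbs sample, every procedure valid for such a sample can be run on the data.

Our main contributions are:

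1. *The minimax error of conversion.* We determine it up to constants, jointly in the sample size, the temperature and the number of draws, for every smoothness and dimension. It is discontinuous at a critical number of draws.
2. *The exact exchange rate.* At a smooth density with nondegenerate modes, the optimal error tends to zero below $N\omega^2/(\|p\|_\infty\|g_\omega\|_\infty)$ draws and to one above.
3. *A reduction of modal inference to Gaussian inference.* The Gaussian mixture that GERVE uses as an approximation becomes, up to a small error, the law of a transformed sample.

**Outline.** Section 2 states the problem and the estimation benchmark. Section 3 contains the main results (Thms. 3.1 and 3.3). Section 4 describes the sampler, Section 5 applies it to the modes, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

**Notation.** We work on the torus $\mathbb T^d$. After rescaling, this covers densities supported inside a box. Fix $s>0$ and $L>1$, and let $r=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest supremum norm of a derivative of order at most $r$, plus the largest $(s-r)$-Hölder constant of a derivative of order $r$. The class $\mathcal P$ consists of the densities with $\|p\|_{C^s}\le L$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(s,d,L)$. We write $\nu(f)=\int f\,d\nu$, $\mathrm{TV}$ for total variation, and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathsf H$ and that $\mathsf H^2$ is subadditive over products.

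## 2 Gibbs measures from data: formulation and benchmark

We observe independent $X_{1:N}\sim p$. A *sampler* is a Markov kernel, not depending on $p$, that maps $X_{1:N}$ to points $Y_{1:m}$. The minimax error is
$$R(N,m,\omega)=\inf_{\text{samplers}}\ \sup_{p\in\mathcal P}\ \mathrm{TV}\big(\mathrm{Law}_p(Y_{1:m}),\,g_\omega^{\otimes m}\big).$$
The law of $Y_{1:m}$ includes the randomness of the data. Thus $R$ is the Le Cam deficiency of the data with respect to $m$ Gibbs draws. Three quantities govern it:
$$n=N\omega^{2+d/s},\qquad w=\omega^{1/\min(s,2)},\qquad m_c=N\omega^2w^d .$$
Here $n$ is an effective sample size and $w$ is the smallest possible width of $g_\omega$. For $\omega\le1$ we have $m_c\le n$, with equality when $s\le2$. Throughout, $\omega\le\omega_0$ for a small constant $\omega_0=\omega_0(s,d,L)$.

The benchmark below follows from standard arguments.

**Proposition 2.1 (Estimation).** *With the infimum over all density estimators $\hat q$,*
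$$\inf_{\hat q}\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat q,g_\omega)\asymp1\wedge n^{-s/(2s+d)} .$$
*The rate is attained by exponentiating an estimate of $p$.*

So a fitted approximation of $g_\omega$, variational or not, cannot improve on density estimation in the worst case. Drawing $m$ points from the plug-in estimate gives the bound $R\lesssim\sqrt m\,n^{-s/(2s+d)}$.

## 3 Converting data into Gibbs draws

**Theorem 3.1 (Minimax error).** *There are constants $0<c_\star<C_\star$ such that the following holds for all $N,m\ge1$ and $\omega\le\omega_0$. Let $\ell=\log(e+m_c/m)$.*

*(i) If $m\le c_\star m_c$ and $\omega\ell\le1$, then*
$$R(N,m,\omega)\asymp1\wedge\sqrt m\,(n\ell)^{-s/d}.$$

*(ii) If $m\ge C_\star m_c$, then*
$$R(N,m,\omega)\asymp1\wedge\sqrt m\,(n/m)^{-s/d}.$$

*More generally, with no condition on $\omega\ell$,*
$$R\lesssim\sqrt m\,(n/m)^{-s/d}\quad\text{for every }m,\tag{1}$$
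$$R\lesssim\sqrt m\,\{n(\ell\wedge\omega^{-1})\}^{-s/d}\quad\text{for }m\le c_\star m_c,\tag{2}$$
$$R\gtrsim1\wedge\sqrt m\,(n\ell e^{C\omega\ell})^{-s/d}\quad\text{for }m\le C_\star m_c.\tag{3}$$

The condition $\omega\ell\le1$ holds whenever $\omega\le1/\log(e+N)$, and so eventually along every polynomial annealing schedule.

Above $m_c$, nothing improves on dividing the data among the $m$ draws. Below $m_c$, each draw is as accurate as if it had the whole sample to itself, up to the logarithm. At the transition the rate jumps by the factor $m_c^{s/d}$.

**Corollary 3.2.** *Suppose also that $\omega\le1/\log(e+N)$.*

*(i) For one draw, $R(N,1,\omega)\asymp1\wedge\{n\log(e+m_c)\}^{-s/d}$.*

*(ii) Fix a small enough $\varepsilon>0$ and let $n$ be large. Up to factors depending on $\varepsilon$, the largest $m$ with $R\le\varepsilon$ is of order $m_c+n^{2s/(2s+d)}$ if $s\ge d/2$. It is of order $(n\log n)^{2s/d}$ if $s<d/2$ and $s\le2$.*

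For example, take $s=2$ and $d=1$. The best estimate of $g_\omega$ has error $n^{-2/5}$, while one draw has error $(n\log n)^{-2}$. The plug-in bound allows $n^{4/5}$ draws, while the data contain a number of order $n$.

We next find the exact constant. A small perturbation $\dot p$ carries Fisher information $N\int\dot p^2/p$ in the data. If it is localized, it carries about $m\omega^{-2}\int\dot p^2g_\omega$ in the draws. A sampler cannot create information, which suggests the constraint $m\,p(x)g_\omega(x)\le N\omega^2$ at every $x$. The next theorem shows that this is the only obstruction.

**Theorem 3.3 (Exact exchange rate).** *Let $s>\max(2,d/2)$ and $\omega=N^{-a}$, with $0<a<2/(2s+d)$. Let $p_0$ be a density with $\|p_0\|_{C^s}<L$ whose global modes $x_1^\star,\dots,x_I^\star$ satisfy $H_i=-\nabla^2p_0(x_i^\star)\succ0$. Let $g_0$ be its Gibbs density, and put*
$$m^\star=\frac{N\omega^2}{\|p_0\|_\infty\|g_0\|_\infty}\sim\frac{N\omega^2(2\pi\omega)^{d/2}}{\|p_0\|_\infty}\sum_{i=1}^I(\det H_i)^{-1/2}.$$
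*Let $\mathcal U_N=\{p\in\mathcal P:\|p-p_0\|_\infty\le\omega/\log N\}$. As $N\to\infty$:*

*(i) For each $\beta<1$, there is a sampler not depending on $p_0$ whose error tends to $0$, uniformly on $\mathcal U_N$, whenever $m\le\beta m^\star$.*

*(ii) If $\beta>1$ and $m\ge\beta m^\star$, the worst error on $\mathcal U_N$ tends to $1$ for every sampler, even one that knows $p_0$.*

The range of $a$ is the range in which $m_c$ dominates in Corollary 3.2(ii).

## 4 Local rejection sampling

The upper bounds of Theorem 3.1 come from the following procedure.

> **Algorithm 1 (Local rejection sampling).**
>
> 1. **Fit** a piecewise polynomial pilot $\tilde p$ on half the data. Set $\tilde g\propto\exp(\tilde p/\omega)$.
> 2. **Split** the remaining data at random into blocks.
> 3. **Repeat**, with an integer $k\ge1$ chosen for each round:
>    - **Draw** $32\cdot2^km$ candidates from $\tilde g$.
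>    - **Assign** to each candidate $x$ a block and a small cube containing $x$, so that no observation is used twice.
>    - **Accept** $x$ using a coin built from those observations, with success probability close to $2^{-k}\exp\{(p(x)-\tilde p(x))/\omega\}$.
> 4. **Return** the first $m$ accepted points of the first round with at least $m$ acceptances.

### 4.1 The coins

A coin need not estimate its own success probability. It only has to be right on average. We can therefore use cubes with about $\omega^{-2}$ observations, far smaller than those of the pilot, and the smoothing bias is correspondingly small. The coins are a bounded version of the Poisson estimator (see Beskos et al., 2006).

The logarithm in Theorem 3.1(i) comes from the identity $e^{p/\omega}=(e^{p/(k\omega)})^k$. A coin at temperature $k\omega$ needs $k^2$ times fewer observations, so a product of $k$ such coins needs $k$ times fewer. The price is $2^k$ times as many candidates.

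### 4.2 Sharing the data

Distant candidates read different observations. They can share a block and still have independent coins. When a cube is crowded, the excess candidates move to its parent in a dyadic tree, as in multilevel hashing (Broder and Karlin, 1990). With at most a small multiple of $m_c$ candidates, almost all of them stay near the finest level. Beyond that, each candidate receives a private block.

## 5 Uncertainty quantification for the modes

Le Minh et al. (2026) study $\mathcal C^3$ densities with nondegenerate global modes. Their confidence regions concern the variational means at a fixed temperature. Conversion gives regions for the modes themselves. We identify $\mathbb T^d$ with a unit cube having the modes in its interior.

**Corollary 5.1 (Reduction to a Gaussian mixture).** *Let $s=3$, and let $p\in\mathcal P$ have global modes $x_i^\star$ with $H_i=-\nabla^2p(x_i^\star)\succ0$. Take $\omega=N^{-2/(d+6)}$ and $m\le1/\omega$. The output of Algorithm 1 with private blocks satisfies*
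$$\mathrm{TV}\Big(\mathrm{Law}(Y_{1:m}),\ \Big\{\sum_{i=1}^I\pi_i\,\mathcal N(x_i^\star,\omega H_i^{-1})\Big\}^{\otimes m}\Big)\le C_p\sqrt{m\omega},\qquad\pi_i\propto(\det H_i)^{-1/2},$$
*where $C_p$ may depend on $p$.*

Take $m=\lfloor\varepsilon^2/\omega\rfloor$ and group the draws that lie within $\omega^{1/4}$ of each other. Under the mixture, this recovers the components with probability tending to one. Hotelling's ellipsoid in each group then covers the corresponding mode at its nominal level, up to $O(\varepsilon)+o(1)$.

Its diameter is $O_P(\varepsilon^{-1}N^{-2/(d+6)})$, the minimax order (Tsybakov, 1990). Limit laws for kernel estimates of a mode are classical (Romano, 1988). The total variation bound transfers every Gaussian procedure at once, including those for the weights and curvatures.

## 6 Conclusion

Estimating the Gibbs measure of an unknown density is no easier than estimating the density. Drawing from it is polynomially easier, and at smooth densities the number of available draws is given by a ratio of Fisher informations.

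The results have four limitations. First, the guarantee is unconditional: the draws are nearly independent of each other, but not of the data. Second, when $\omega\ell>1$, the bounds (2) and (3) differ by a factor $N^{O(\omega)}$. Third, Theorem 3.1 does not resolve the constant-factor window around $m_c$. Theorem 3.3 locates the transition only under its own assumptions, and its sampler uses a nonconstructive coupling. Fourth, the samplers use $(s,L)$ and the constants depend on $d$.

---

# Supplementary material

## S1 Preliminaries

Write $g=g_\omega$ and
$$\rho=n^{-s/(2s+d)}=N^{-s/(2s+d)}/\omega .$$
Near a global mode $x^\star$, we have $p(x)\ge p(x^\star)-C\|x-x^\star\|^{\min(s,2)}$, since the gradient vanishes at $x^\star$ when $s>1$. Integrating over a cube of side $w$ gives
$$\|g\|_\infty\le C_0w^{-d}.\tag{S1}$$

### S1.1 The pilot

For a cube $Q$, let $\psi_Q$ be a basis of the polynomials of degree at most $r$, orthonormal for the uniform probability on $Q$. We view it as a vector, equal to zero outside $Q$. By scaling, $\|\psi_Q(x)\|\le C$.

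Let $h_*$ be the largest power of two not exceeding $N^{-1/(2s+d)}$. Using $N_0\asymp N$ observations, define, on each dyadic cube $Q$ of side $h_*$,
$$\tilde p(x)=\frac1{N_0h_*^d}\sum_{i\le N_0}\psi_Q(x)\cdot\psi_Q(X_i).$$
Put $\delta=(p-\tilde p)/\omega$ and $\tilde g\propto e^{\tilde p/\omega}$, so that $g\propto\tilde ge^\delta$. Let $\Delta(x)$ be the supremum of $|\delta|$ on the cube of side $h_*$ containing $x$.

**Lemma S1.** *For each $u>0$, $\sup_x\mathbb Ee^{u\Delta(x)/\rho}\le C_u$. If $\rho\le1$, then for all $j,u\ge0$,*
$$\mathbb E\int\Delta^je^{u\Delta}(g+\tilde g)\le C_{j,u}\,\rho^j .$$

*Proof.* By Taylor's theorem, $|\mathbb E\tilde p-p|\le Ch_*^s$. Each centred coefficient of $\tilde p$, divided by $h_*^s$, is a sum of independent terms bounded by $C/(Nh_*^{d+s})\le C$. Its variance is at most $C/(Nh_*^{d+2s})\le C$. Its moment generating function is therefore bounded on bounded sets. There are boundedly many coefficients per cube and $h_*^s/\omega\asymp\rho$, which proves the first claim.

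Since $1/g(e^{-\delta})\le g(e^\delta)$, we have $\tilde g(x)\le g(x)e^{\Delta(x)}g(e^\Delta)$. The second claim follows from the first by Fubini's theorem and the Cauchy–Schwarz inequality. ∎

### S1.2 A bounded Poisson estimator

**Lemma S2.** *Fix an integer $D\ge1$. There is $C_D\ge1$ with the following property. Given $\Lambda\ge D^2$, $\tilde\lambda\le\Lambda$ and $|\eta|\le1/(2C_D)$, there is a real function $F$ with $|F-1|\le C_D|\eta|$ such that*
$$|\log\mathbb EF(K)-\eta t|\le C_D\min(|t|,|t|^{D+1})$$
*whenever $K$ is Poisson with mean $\tilde\lambda+t\sqrt\Lambda$.*

*Proof.* For $j=0,\dots,D$, put
$$z_j=\sqrt\Lambda\,(e^{ij/\sqrt\Lambda}-1),\qquad E_j(K)=\exp\{(ijK-\tilde\lambda z_j)/\sqrt\Lambda\}.$$
Then $\mathbb EE_j(K)=e^{tz_j}$ and
$$|E_j|=\exp\{\tilde\lambda(1-\cos(j/\sqrt\Lambda))\}\le e^{D^2/2}.$$
The nodes $z_j$ have modulus at most $D$ and are at least $1/2$ apart. Their Lagrange polynomials $l_j$ thus have coefficients bounded in terms of $D$. Set
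$$F=\mathrm{Re}\sum_jl_j(\eta)E_j .$$
Since $z_0=0$ and $E_0=1$, we have $F-1=\mathrm{Re}\sum_j\{l_j(\eta)-l_j(0)\}E_j=O(|\eta|)$. For $C_D$ large this gives the bound on $F-1$, and so $1/2\le F\le3/2$.

Moreover, $\sum_jl_j(\eta)z_j^q=\eta^q$ for $q\le D$. Hence $\mathbb EF(K)=e^{\eta t}+O(|t|^{D+1})$ for $|t|\le1$, and we may take logarithms. For $|t|>1$, the quantity to be bounded is at most $\log2+|t|$. ∎

## S2 Proof of Theorem 3.1: upper bounds

We may assume $m\le n$, since otherwise (1) is trivial and (2) does not apply. In particular $\rho\le1$. Fix $D=D(s,d)$ so that $\rho^{D+1}\le n^{-1-2s/d}$. Terms of order $\sqrt m\,n^{-2s/d}$ are absorbed by both (1) and (2). We call them negligible.

The pilot uses $\lfloor N/2\rfloor$ observations. A Poisson number of the others gives a Poisson process of intensity $Np/4$, except with the negligible probability $Ce^{-cN}$. Independent labelling splits it into independent Poisson processes, called *blocks*. A block of *size* $N'$ has intensity $N'p$. The sizes must sum to at most $N/4$.

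### Step 1: One coin

Define the ideal acceptance probability
$$\alpha_k^*(x)=2^{-k}e^{\delta(x)}\mathbf 1\{\Delta(x)\le1/2\}.$$

**Lemma S3.** *There is a constant $C_1$ such that the following holds given the pilot. Let $1\le k\le1/\omega$ be an integer, and let $x$ lie in a dyadic cube $Q$ of side $h\le h_*$. Take a block of size $N'$ with $N'h^d\omega^2k\ge C_1$. From its points in $Q$, one can toss a coin whose success probability $\alpha$ satisfies*
$$\mathsf H^2\big(\mathrm{Ber}(\alpha),\mathrm{Ber}(\alpha_k^*(x))\big)\lesssim2^{-k}\big\{(h^s/\omega)^2+\Delta(x)^{2D+2}e^{C\Delta(x)}\big\}.$$

*Proof.* If $\tilde p>L+1$ somewhere on $Q$, reject. This is exact, since then $\alpha_k^*(x)=0$.

Otherwise, cut $Q$ into $J=(r+1)^d$ equal cubes $Q_l$. Averages over these cubes determine a polynomial of degree at most $r$. Indeed, in one dimension a polynomial with $r+1$ vanishing averages has $r+1$ zeros, and the general case follows by tensorization. So there are bounded weights $a_l$ that recover the value at $x$ of any such polynomial from its averages. Let $\delta_l$ be the average of $\delta$ on $Q_l$. As $\tilde p$ is polynomial on $Q$,
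$$\sum_la_l\delta_l=\delta(x)+O(h^s/\omega).$$

Let $B$ be a large constant and $C_1=JB^2$. Extract from the block $k$ independent sub-blocks, each of size $JB^2/(k^2\omega^2h^d)$. Let $K_{il}$ be the number of points of sub-block $i$ in $Q_l$. These counts are independent and Poisson. The mean of $K_{il}$ is $B^2(k\omega)^{-2}$ times the average of $p$ on $Q_l$. Let $\tilde\lambda_l$ be the same expression with $\tilde p$.

Apply Lemma S2 with this $\tilde\lambda_l$ and
$$\Lambda=\frac{(L+1)B^2}{(k\omega)^2},\qquad\eta_l=\frac{a_l\sqrt{L+1}}B .$$
The unknown parameter is $t_l=B\delta_l/(k\sqrt{L+1})$, so $\eta_lt_l=a_l\delta_l/k$. For $B$ large, the lemma applies and gives functions $F_l$ with $1/2\le F_l\le2^{1/J}$. Accept with probability
$$2^{-k}\prod_{i\le k}\prod_{l\le J}F_l(K_{il})\in[0,1].$$
By independence,
$$\Big|\log(2^k\alpha)-\sum_la_l\delta_l\Big|\lesssim\min\{\Delta(x),\Delta(x)^{D+1}\}.$$

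Suppose $\Delta(x)\le1/2$. Since $h^s/\omega\le\rho\le1$, we get $\alpha/\alpha_k^*=1+O(h^s/\omega+\Delta(x)^{D+1})$. Also $\alpha_k^*\le\sqrt e/2<1$. The claim follows from $\mathsf H^2\le(\alpha-\alpha_k^*)^2/\{\alpha_k^*(1-\alpha_k^*)\}$.

If $\Delta(x)>1/2$, then $\mathsf H^2\le2\alpha\le2^{1-k}e^{C\Delta(x)}$, which also suffices. ∎

### Step 2: Comparison with the ideal sampler

Round $t$ has a parameter $k_t$ and $32\cdot2^{k_t}m$ candidates, drawn independently from $\tilde g$. In the allocations below, blocks and cubes are assigned using only the pilot and the candidates. Two candidates always use different blocks or disjoint cubes. Given the pilot and all candidates, the coins are therefore independent.

The *ideal sampler* uses the same candidates and the probabilities $\alpha_{k_t}^*$. Let $\mathcal E$ be the event that both $g$ and $\tilde g$ give mass at least $1/2$ to $\{\Delta\le1/2\}$.

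On $\mathcal E$, the number of ideal acceptances in a round is binomial with mean at least $8m$. By Chernoff's bound, each ideal round fails with probability at most $e^{-m}$, independently given the pilot. The ideal output is an independent sample from $g$ conditioned on $\{\Delta\le1/2\}$. By Lemma S1,
$$\mathbb P(\mathcal E^c)+m\,\mathbb Eg(\Delta>1/2)\lesssim m\rho^{D+1},$$
which is negligible.

Given the pilot and the candidates, couple the actual and ideal coin vectors of each round maximally, independently over rounds. Let $\tau_t$ be the conditional probability that they differ in round $t$. Then $\tau_t^2$ is at most the sum of the squared Hellinger distances between the coins of that round.

The outputs agree unless, for some $t$, the first $t-1$ ideal rounds fail and the coins of round $t$ differ. By the Cauchy–Schwarz inequality, the error is at most a negligible term plus
$$\sum_{t\ge1}e^{-m(t-1)/2}\,\mathbb E[\tau_t^2\mathbf 1_{\mathcal E}]^{1/2}.\tag{S2}$$

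### Step 3: Private blocks, proof of (1)

Take $k_t=1$. Give each of the $64m$ candidates of round $t$ its own block of size $N_t=N/(1024mt^2)$. These sizes sum to at most $N/8$. Let $h_t$ be the smallest power of two with $N_th_t^d\omega^2\ge C_1$. Then $h_t^s/\omega\asymp(mt^2/n)^{s/d}$.

If $h_t\le h_*$, use Lemma S3 with side $h_t$. Together with Lemma S1, it gives
$$\mathbb E[\tau_t^2]^{1/2}\lesssim t\sqrt m\,(mt^2/n)^{s/d}.$$
If $h_t>h_*$, accept all candidates. In that case $mt^2\gtrsim N\omega^2h_*^d\asymp\rho^{-2}$, so the right side is bounded below and the inequality still holds. Summing in (S2) proves (1).

### Step 4: Shared blocks, proof of (2)

Let $m\le c_\star m_c$, with $c_\star$ small, and put
$$k=\lfloor\tfrac12\log_2(m_c/m)\rfloor\wedge\lfloor1/\omega\rfloor\asymp\ell\wedge\omega^{-1}.$$
Let $\vartheta=2^{-(2s+d+1)}$, and fix an integer $b$ with $e2^d(e/b)^b\le\vartheta$. Let $h$ be the smallest power of two with $Nh^d\omega^2k\ge16bC_1$. Then
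$$\epsilon:=h^s/\omega\asymp(nk)^{-s/d},\qquad(h/h_*)^d\asymp\rho^2/k.\tag{S3}$$
Since $n\ge1/c_\star$, we have $h_*=2^{j_*}h$ for some $j_*\ge0$.

*Allocation.* For each level $j=0,\dots,j_*$, create $b$ blocks of size $2^{-jd}N/(16b)$. These sizes sum to at most $N/8$. Each dyadic cube of side $2^jh$ has $b$ *slots*, one per block of level $j$. Every slot meets the requirement of Lemma S3.

Run $T=\lfloor c_2m_c/(32\cdot2^km)\rfloor$ rounds with parameter $k$, for a small constant $c_2$. If they all fail, continue with the rounds of Step 3.

In the first $T$ rounds, discard every candidate with $\tilde g(x)>2eC_0w^{-d}$. This causes no error on $\mathcal E$. Indeed, on that event $\tilde g\le2eg$ on $\{\Delta\le1/2\}$, so (S1) shows that discarded candidates have $\alpha_k^*=0$.

Process the other candidates in order. Each takes a free slot in the smallest cube containing it that is not full. If there is none, it is rejected and assigned level $j_*+1$.

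*Overflow.* The expected number of retained candidates in a cube of level $0$ is at most $2eC_0c_2N\omega^2h^d$. Choose $c_2$ so that this is at most $1$. We claim that, given the pilot and the position of a retained candidate,
$$\mathbb P(\text{its level is at least }j)\le2\vartheta^j .\tag{S4}$$

Suppose its level is at least $j\ge1$. When it is processed, its cubes of levels $0,\dots,j-1$ are full. Consider the tree of cubes reached from its cube of level $j-1$ by descending through full cubes. This tree has $u\ge j$ vertices, and its slots hold $bu$ other candidates. Each of those candidates found all its smaller cubes full, so it lies in a level-$0$ cube of the tree.

A $2^d$-ary tree has at most $(e2^d)^u$ subtrees with $u$ vertices and a given root. For each, the probability that its level-$0$ cubes contain $bu$ other retained candidates is at most $u^{bu}/(bu)!\le(e/b)^{bu}$. Summing over $u\ge j$ proves (S4).

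*Error.* A candidate without a slot contributes squared Hellinger distance $O(2^{-k})$. Lemmas S1 and S3 and (S4) give, for $t\le T$,
$$\mathbb E[\tau_t^2\mathbf 1_{\mathcal E}]\lesssim m\Big\{\epsilon^2\sum_j2^{2sj}\vartheta^j+\rho^{2D+2}+\vartheta^{j_*}\Big\}\lesssim m\epsilon^2 .$$
For the last term we used (S3):
$$\vartheta^{j_*}\le(h/h_*)^{2s+d}\lesssim\rho^2(h/h_*)^{2s}\asymp\epsilon^2 .$$
So the first $T$ rounds contribute $O(\sqrt m\,\epsilon)$ to (S2).

By Step 3, the later rounds contribute $O(e^{-mT/2}\sqrt m\,(m/n)^{s/d})$. For $c_\star$ small, $T\gtrsim\sqrt{m_c/m}\gtrsim k$. Hence $e^{-mT/2}(mk)^{s/d}$ is bounded, and this contribution is also $O(\sqrt m\,\epsilon)$. This proves (2). ∎

## S3 Proof of Theorem 3.1: lower bounds

We perturb a density by small bumps with random signs. Gibbs draws are correlated with these signs, and we show that no function of the data can be correlated with them as strongly. The logarithm arises as in the level-one inequality of Talagrand (1996).

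### Step 1: The perturbations

Let
$$V(x)=\Big(\sum_{l=1}^d\sin^2(2\pi x_l)\Big)^{\min(s,2)/2},\qquad p_0=1+a_0\Big(\int V-V\Big).$$
The function $V$ has finite $C^s$ norm. Choose $a_0>0$ so that $p_0\ge1/2$ and $\|p_0\|_{C^s}\le(1+L)/2$. The density $p_0$ is invariant under translation by $v=(1/2,0,\dots,0)$. Since $V\asymp\mathrm{dist}(\cdot,\frac12\mathbb Z^d)^{\min(s,2)}$, its Gibbs density satisfies $g_0\gtrsim w^{-d}$ on $[-w,w]^d$. We take $\omega_0$ so small that $w<1/8$.

Fix a smooth $\phi$ with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. For $h\le1/8$, let $x_1,\dots,x_M$ be the points of $h\mathbb Z^d\cap[-w,w]^d$. For $\theta\in\{-1,1\}^M$, define
$$\phi_j(x)=\phi\Big(\frac{x-x_j}h\Big)-\phi\Big(\frac{x-x_j-v}h\Big),\qquad\phi_\theta=\sum_j\theta_j\phi_j,$$
$$p_\theta=p_0+\omega\epsilon\,\phi_\theta,\qquad\epsilon=c_1\min(h^s/\omega,\,m^{-1/2}).$$
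The $\phi_j$ have disjoint supports and integral zero. For $c_1$ small, $p_\theta\in\mathcal P$.

Under $g_0$, the variable $U=\phi_\theta(Y)$ is symmetric and its law does not depend on $\theta$. Also $|U|\le1$. Since $|\phi_\theta|=1$ on a fixed fraction of $[-w,w]^d$, we have $\mathbb EU^2\ge c$. The Gibbs density of $p_\theta$ is $g_\theta=g_0e^{\epsilon\phi_\theta}/\mathbb Ee^{\epsilon U}$. Write $G_\theta=g_\theta^{\otimes m}$ and $G_0=g_0^{\otimes m}$, and give $\theta$ the uniform prior.

### Step 2: Correlation under the target

Put
$$S_j(y)=\sum_{i\le m}\phi_j(y_i),\qquad f_\theta(y)=\sin\Big(m^{-1/2}\sum_j\theta_jS_j(y)\Big).$$
Then $G_\theta(f_\theta)=\mathrm{Im}\,\zeta^m$, where, by the symmetry of $U$,
$$\zeta=\frac{\mathbb E[\cosh(\epsilon U)\cos(U/\sqrt m)]+i\,\mathbb E[\sinh(\epsilon U)\sin(U/\sqrt m)]}{\mathbb E\cosh(\epsilon U)}.$$
We have $1-1/(2m)\le\mathrm{Re}\,\zeta\le1$ and $\mathrm{Im}\,\zeta\asymp\epsilon/\sqrt m$. Hence $|\zeta|^m\ge1/2$ and $m\arg\zeta\asymp\sqrt m\,\epsilon\le c_1$. For $c_1$ small, there is therefore a constant $c_0>0$ with $G_\theta(f_\theta)\ge4c_0\sqrt m\,\epsilon$.

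Let $\mathcal T=\{y:\sum_jS_j^2\le B^2m\}$. Each $\phi_j$ is centred under $g_0$, so Markov's inequality gives $G_0(\mathcal T^c)\le B^{-2}$. Also $\chi^2(G_\theta\|G_0)\lesssim m\epsilon^2$. By the Cauchy–Schwarz inequality,
$$|(G_\theta-G_0)(f_\theta\mathbf 1_{\mathcal T^c})|\lesssim\sqrt m\,\epsilon/B .$$
The average of $f_\theta$ over $\theta$ is zero. So, for a large constant $B$,
$$2^{-M}\sum_\theta G_\theta(f_\theta\mathbf 1_{\mathcal T})\ge3c_0\sqrt m\,\epsilon.\tag{S5}$$

### Step 3: Correlation under a sampler

The likelihood of the data factorizes over $j$. Given the data and the output $Y$ of any sampler, the $\theta_j$ are thus independent, with means
$$\bar\theta_j=\tanh(\epsilon z_j),\qquad z_j=\frac1\epsilon\sum_{i\le N}\operatorname{artanh}\frac{\omega\epsilon\,\phi_j(X_i)}{p_0(X_i)}.$$
The conditional mean of $f_\theta(Y)$ is the imaginary part of
$$\prod_j\{\cos(S_j/\sqrt m)+i\bar\theta_j\sin(S_j/\sqrt m)\}.$$
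All factors have modulus at most one. Comparing with the real product of the cosines bounds this imaginary part by $\epsilon m^{-1/2}\sum_j|z_j||S_j|$.

Now use $|z_j|\le c_0+(|z_j|-c_0)_+$ and $\sum_j|S_j|\le m$. The Cauchy–Schwarz inequality gives
$$\mathbb E[f_\theta(Y)\mathbf 1_{\mathcal T}(Y)]\le c_0\sqrt m\,\epsilon+B\epsilon\Big\{\sum_j\mathbb E(|z_j|-c_0)_+^2\Big\}^{1/2}.$$
Comparing with (S5), we obtain
$$\sum_j\mathbb E(|z_j|-c_0)_+^2\le(c_0/B)^2m\quad\Longrightarrow\quad R\ge\tfrac12c_0\sqrt m\,\epsilon.\tag{S6}$$

Put $\gamma=N\omega^2h^d$. Each summand of $z_j$ is bounded by $4\omega$ and is nonzero with probability $O(h^d)$. Its mean vanishes under $p_0$ by symmetry, and so is $O(\omega^2\epsilon h^d)$ under $p_\theta$. Consequently, for $u\ge1$,
$$\mathbb Ez_j^2\lesssim\gamma+\epsilon^2\gamma^2,\qquad\mathbb E\cosh(uz_j)\le\exp(C_2\gamma u^2e^{4u\omega}).\tag{S7}$$

### Step 4: Choice of scale

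*The case $m\ge C_\star m_c$.* Take $h=\frac18\wedge\{c_3m/(N\omega^2)\}^{1/d}$, with $c_3$ small and $C_\star>1/c_3$. Then $h>w$, so $M=1$. Also $\gamma\le c_3m$ and $\epsilon^2\gamma\le1$. By (S7), $\mathbb Ez_1^2\le Cc_3m$, so (S6) applies. It gives $R\gtrsim1\wedge\sqrt m\,(m/n)^{s/d}$.

*The case $m\le C_\star m_c$.* Put $u=C_3\ell$, with $C_3$ large, and define $h$ by
$$\gamma=\frac{c_0}{2C_2\,u\,e^{4u\omega}}.$$
Since $m_c\ge1/C_\star$, we have $\gamma\le m_c$. Thus $h\le w$ and $M\le3^dm_c/\gamma$.

For $y\ge y_0\ge0$,
$$\cosh y\ge2\sinh^2(y/2)\ge e^{y_0}(y-y_0)^2/2 .$$
Apply this with $y=u|z_j|$ and $y_0=uc_0$. By (S7),
$$\sum_j\mathbb E(|z_j|-c_0)_+^2\le2Mu^{-2}e^{-uc_0/2}\le Cm_c\,e^{4u\omega-uc_0/2},$$
where $C$ does not depend on $C_3$. If $\omega_0\le c_0/16$, the right side is at most $Cm_c(e+m_c/m)^{-C_3c_0/4}$. For $C_3$ large, (S6) applies. Since $h^s/\omega=(\gamma/n)^{s/d}$, this proves (3).

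Together with (1) and (2), these two bounds prove Theorem 3.1. ∎

## S4 Proof of Theorem 3.3

In this section, constants may also depend on $p_0$ and $\beta$, although the construction in Steps 1 to 3 does not use $p_0$. The expansion of $m^\star$ is Laplace's method. The assumption on $a$ gives $n\ge m_c\ge N^c$.

We use the following result (Zaitsev, 1987, Thm. 1.1, combined with Strassen's coupling theorem).

> Let $\xi$ be a sum of independent centred random vectors in $\mathbb R^q$, each of norm at most $B$. For every $x>0$, $\xi$ can be coupled with a centred Gaussian vector $Z$ of the same covariance so that $\mathbb P(\|\xi-Z\|>x)\le C_qe^{-c_qx/B}$.

For a Poisson process $\Xi$ with finite intensity $\nu$, write $\mathcal I(f)=\int f\,d(\Xi-\nu)$. If $\|f\|\le B$, then $\mathcal I(f)$ is a weak limit of such sums, with bound $2B$ and converging covariances. Taking a weak limit of the couplings extends the result to $\mathcal I(f)$.

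### Step 1: Reduction to small cubes

Choose $\eta\in(0,1/2)$ with $(1-\eta)^2(1-2\eta)>\beta$. Fit the pilot on $\lfloor\eta N\rfloor$ observations. Round its coefficients to multiples of $1/N$, which preserves Lemma S1 and makes the choices below measurable.

By Lemma S1 and a union bound, with probability tending to one,
$$\|\delta\|_\infty\le\bar\rho:=2\rho\log N .$$
Fix such a pilot. For $p\in\mathcal U_N$, we then have $\tilde p\to p_0$ and $\tilde g/g_0\to1$ uniformly. With probability tending to one, the remaining observations provide a Poisson process of intensity $N_1p$, where $N_1=(1-2\eta)N$.

Put
$$\mu=(1-\eta)^2N_1\omega^2/\sup(\tilde p\,\tilde g).$$
It suffices to simulate, with vanishing error, a Poisson process of intensity $\mu\tilde ge^\delta$. This intensity is proportional to $g$, and its mass is asymptotic to $(1-\eta)^2(1-2\eta)m^\star$. With probability tending to one it therefore has at least $m$ points, and we return $m$ of them chosen in random order.

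Take dyadic cubes of side $h$, with $\Lambda:=N\omega^2h^d\asymp\log^3N$. For large $N$, $h\le h_*\wedge\sqrt\omega$. Call a cube *active* if $\tilde g\ge N^{-2}$ somewhere on it. The other cubes carry total intensity $o(1)$, and we leave them empty.

Active cubes lie within $C\sqrt{\omega\log N}$ of a mode of $p_0$. Hence there are at most $m_c\log^CN$ of them, and $1/2\le\tilde p\le2L$ on each. We treat them independently.

### Step 2: Linearization in one cube

Fix an active cube $Q$. Let $P_0$ and $G_0$ be the laws of the Poisson processes on $Q$ with the known intensities $N_1\tilde p$ and $\mu\tilde g$. Denote these processes by $X$ and $Y$. Define the centred vectors
$$W=\Lambda^{-1/2}\mathcal I_X(\omega\psi_Q/\tilde p),\qquad S=\Lambda^{-1/2}\mathcal I_Y(\psi_Q).$$
Their integrands are $O(\Lambda^{-1/2})$ and their fourth moments are bounded. The eigenvalues of $\mathrm{Cov}\,W$ are bounded above and below. The definition of $\mu$ gives $\mu\tilde g\le(1-\eta)^2N_1\omega^2/\tilde p$, and so
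$$\mathrm{Cov}\,S\preceq(1-\eta)^2\,\mathrm{Cov}\,W.\tag{S8}$$

The likelihood ratio $\mathcal L$ of intensity $(1+f)\nu$ to intensity $\nu$ satisfies
$$\mathbb E\mathcal L^j=\exp\nu\{(1+f)^j-1-jf\},\qquad\mathbb E[\mathcal L\,\mathcal I(f)]=\nu(f^2).$$
When $|f|\le1$ and $\nu(f^2)\le1$, expanding these identities gives
$$\|\mathcal L-1-\mathcal I(f)\|_2\lesssim\nu(f^2),\qquad\mathbb E(\mathcal L-1)^4\le\nu(f^4)+C\nu(f^2)^2 .$$
For the data, $f=\omega\delta/\tilde p$. For the target, $f=e^\delta-1$. In both cases $\nu(f^2)\lesssim\Lambda\bar\rho^2$ and $\nu(f^4)\lesssim\Lambda\bar\rho^4$.

Projecting $\delta$ onto polynomials on $Q$ gives $\delta=\Lambda^{-1/2}t\cdot\psi_Q+O(h^s/\omega)$, with $\|t\|\lesssim\sqrt\Lambda\,\bar\rho\to0$. Put $\kappa=\sqrt\Lambda\,h^s/\omega+\Lambda\bar\rho^2$. The likelihood ratios $\mathcal L_X$ of the data and $\mathcal L_Y$ of the target then satisfy
$$\|\mathcal L_X-1-t\cdot W\|_2+\|\mathcal L_Y-1-t\cdot S\|_2+\|\mathcal L_X-1\|_4^2+\|\mathcal L_Y-1\|_4^2\lesssim\kappa.\tag{S9}$$

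### Step 3: Matching the linear terms, proof of (i)

We construct a coupling of $P_0$ and $G_0$, depending only on the pilot, such that
$$\|\mathbb E[W\mid Y]-S\|_2\lesssim e^{-c\sqrt\Lambda}.\tag{S10}$$
It is a mixture of two couplings. The second cancels the error of the first. Let $x>0$ be a small constant.

*First coupling.* Couple $S$ with a Gaussian vector $Z$ as in Zaitsev's theorem. By (S8), we can take a centred Gaussian vector $Z''$, independent of $(Y,Z)$, such that $Z'=Z/(1-\eta)+Z''$ has the covariance of $W$. Couple $W$ with $Z'$ in the same way. Then
$$W=S/(1-\eta)+Z''+E,$$
where $E$ is centred, has bounded fourth moment, and satisfies $\mathbb P(\|E\|>3x)\lesssim e^{-cx\sqrt\Lambda}$.

Let $A(Y)$ be $\mathbb E[E\,\mathbf 1\{\|E\|\le3x\}\mid Y]$ minus its mean. Then $\|A\|\le6x$, and by Hölder's inequality
$$\|\mathbb E[W\mid Y]-S/(1-\eta)-A(Y)\|_2\lesssim e^{-cx\sqrt\Lambda}.$$

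*Second coupling.* There is a bounded centred vector $\Gamma(X)$ with $\mathbb E[W\Gamma^{\mathsf T}]=\mathrm{Id}$. To obtain it, truncate $W$ at a large constant radius, centre it, and apply the inverse of the truncated second moment matrix. Consider the density
$$1-\frac{1-\eta}\eta\,\Gamma(X)\cdot A(Y)$$
with respect to $P_0\otimes G_0$. It is nonnegative for $x$ small, and its marginals are $P_0$ and $G_0$. Under it, $\mathbb E[W\mid Y]=-\frac{1-\eta}\eta A(Y)$.

Mix the two couplings with weights $1-\eta$ and $\eta$. They have the same $Y$-marginal, so their conditional expectations average. This proves (S10).

*The sampler.* Apply the conditional law of $Y$ given $X$, under this coupling, to the data in $Q$. The output has density $\mathbb E[\mathcal L_X\mid Y]$ with respect to $G_0$.

For $u\ge-1$, we have $|\sqrt{1+u}-1-u/2|\le u^2/2$. Hence two densities $1+u$ and $1+u'$ are at Hellinger distance at most $\|u-u'\|_2+\|u\|_4^2+\|u'\|_4^2$. Conditional expectation contracts these norms. By (S9) and (S10), the Hellinger error in $Q$ is $O(\kappa+e^{-c\sqrt\Lambda})$.

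Since $h^s/\omega=(\Lambda/n)^{s/d}$, the squared errors of all active cubes sum to at most
$$m_c\,(\log N)^C\big(n^{-2s/d}+n^{-4s/(2s+d)}\big)+o(1).$$
This tends to zero, because $m_c\le n$, $n\ge N^c$ and $2s>d$. This proves (i).

### Step 4: The converse, proof of (ii)

By discarding draws, we may assume $m=\lceil\beta m^\star\rceil$. Fix an integer $M$. Let $\varphi$ be smooth and supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $e_1$ be the first basis vector. For $j=1,\dots,M$, put
$$h=\frac{\sqrt\omega}{\log N},\qquad\epsilon^2=\frac{\|p_0\|_\infty}{N\omega^2h^d},\qquad\phi_j(x)=\varphi\Big(\frac{x-x_1^\star}h-je_1\Big).$$
Let $p_\theta=p_0+\omega\epsilon\sum_j\theta_j\phi_j$, with $\theta$ uniform on $\{-1,1\}^M$. We have $\epsilon\le N^{-c}$. Also $\omega\epsilon/h^s\asymp(Nh^{2s+d})^{-1/2}\to0$, because $a<2/(2s+d)$. So $p_\theta\in\mathcal U_N$ for large $N$.

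On the supports of the $\phi_j$, we have $p_0\sim\|p_0\|_\infty$ and $g_0\sim\|g_0\|_\infty$. Moreover, $\|g_0\|_\infty h^d\to0$ and $m\epsilon^2\|g_0\|_\infty h^d\to\beta$. Define
$$A_j=\sum_{i\le N}\operatorname{artanh}\frac{\omega\epsilon\,\phi_j(X_i)}{p_0(X_i)},\qquad B_j(y)=\epsilon\sum_{i\le m}\{\phi_j(y_i)-g_0(\phi_j)\}.$$
The summands tend to zero uniformly. Computing the first two moments and applying Lindeberg's theorem gives
$$(A_j)_j\Rightarrow\mathcal N(\theta,\mathrm{Id})\ \text{ under }p_\theta^{\otimes N},\qquad(B_j)_j\Rightarrow\mathcal N(\beta\theta,\beta\,\mathrm{Id})\ \text{ under }g_\theta^{\otimes m}.$$

Let $\Phi$ be the standard normal distribution function. Let $\mathcal A_\theta$ be the set of $y$ such that $\operatorname{sign}B_j(y)=\theta_j$ for at least $M\{\Phi(1)+\Phi(\sqrt\beta)\}/2$ indices. Under the target, the signs are asymptotically independent, and each is correct with probability $\Phi(\sqrt\beta)$. By Chebyshev's inequality,
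$$\liminf_Ng_\theta^{\otimes m}(\mathcal A_\theta)\ge1-C/M .$$

Now let $Y$ be the output of any sampler. Given the data and $Y$, the $\theta_j$ are independent, and sign $j$ is correct with probability at most $(1+|\tanh A_j|)/2$. These bounds are asymptotically independent. Their limiting mean is the Bayes success probability for the sign of $\theta_j$ given $\mathcal N(\theta_j,1)$, which is $\Phi(1)$. Two applications of Chebyshev's inequality give
$$\limsup_N\mathbb P(Y\in\mathcal A_\theta)\le C/M .$$
The worst error therefore has lower limit at least $1-2C/M$. Letting $M\to\infty$ proves (ii). ∎

## S5 Remaining proofs

We use twice that $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$ in a normed space.

**Proof of Proposition 2.1.** If $\rho\le1$, Lemma S1 gives
$$\mathbb E\,\mathsf H^2(\tilde g,g)\le4\,\mathbb Eg\{(e^{-\delta/2}-1)^2\}\lesssim\rho^2 .$$
This proves the upper bound, and also the plug-in bound for $m$ draws.

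For the lower bound, use the family of Section S3 with $m=1$ and $h=h_*/8$, so that $\epsilon\asymp1\wedge\rho$. Flipping $\theta_j$ changes $g_\theta$ only on the support of $\phi_j$, by at least $c\epsilon\,g_0(|\phi_j|)$ in $L^1$. It changes the law of the data by $O(\epsilon^2\gamma)=O(1)$ in Kullback–Leibler divergence. Assouad's argument, which sums the two-point testing bounds over these disjoint supports, gives a risk of at least $c\epsilon\sum_jg_0(|\phi_j|)\gtrsim\epsilon$. ∎

**Proof of Corollary 3.2.** For (i), use Theorem 3.1(i) if $m_c\ge1/c_\star$, and Theorem 3.1(ii) if $m_c\le1/C_\star$. In between, $\ell\asymp1$, and (1) matches (3).

For (ii), note that $R$ is nondecreasing in $m$. If $s\ge d/2$, then (2) gives $R\lesssim\sqrt{m/m_c}$ for $m\le c_\star m_c$. The rate in (1) equals $(m/n^{2s/(2s+d)})^{1/2+s/d}$. These two bounds and Theorem 3.1(ii) prove the first claim.

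If $s<d/2$ and $s\le2$, then $m_c=n$. For $m\asymp(n\log n)^{2s/d}$ and $n$ large, we have $m\le c_\star m_c$ and $\ell\asymp\log n$. Theorem 3.1(i) then gives the second claim. ∎

**Proof of Corollary 5.1.** Here $n=N^{1/3}$. By the proof of (1), the sampler is within $C(m\omega)^{1/2+3/d}\le C\sqrt{m\omega}$ of $g^{\otimes m}$.

Let $f_1=\exp\{(p-\|p\|_\infty)/(2\omega)\}$ on the unit cube, extended by zero. Let
$$f_2(x)=\Big(\sum_i\exp\{-(x-x_i^\star)^{\mathsf T}H_i(x-x_i^\star)/(2\omega)\}\Big)^{1/2}.$$
After normalization, $f_1^2$ is $g$ and $f_2^2$ is the stated mixture. With constants depending on $p$, Taylor's theorem gives, in a small fixed ball around $x_i^\star$,
$$|f_1-f_2|\le C\omega^{-1}\|x-x_i^\star\|^3e^{-c\|x-x_i^\star\|^2/\omega}+Ce^{-c/\omega}.$$
Outside these balls, both functions have $L^2$ norm $O(e^{-c/\omega})$. Hence $\|f_1-f_2\|_2\le C\omega^{1/2+d/4}$, while $\|f_2\|_2\asymp\omega^{d/4}$. The Hellinger distance between $g$ and the mixture is therefore $O(\sqrt\omega)$. Subadditivity of $\mathsf H^2$ over the $m$ draws completes the proof. ∎
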